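# SPATIAL PREDICTION OF A UNIFORMLY DISTRIBUTED MARK: WHEN A BEST UNBIASED ESTIMATOR EXISTS AND HOW GOOD IT IS

Claude

*Autonomous unpublished manuscript*

We consider a marked point process whose marks are, given the points, independent and uniform between two unknown surfaces. The values of each surface at the points are known to lie in a closed convex set with non-empty interior. If the upper set is closed under minima and the lower set under maxima, we give the Uniformly Minimum Variance Unbiased estimator of every weighted sum of mean marks, for every design and sample size. This condition is also necessary when all admissible lower surfaces lie below all admissible upper ones and no weight vanishes. We then take a stationary Poisson process on a torus, with surfaces satisfying a known Hölder condition of order at most one or a known one-sided curvature bound. For blocks larger than a critical scale, the resulting predictor of block means is asymptotically minimax among all estimators, biased or not, and we identify the constant. The method also gives the exact minimax constant for the integral of a Hölder boundary of order at most one in the Poisson model of Reiß and Selk.

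*Keywords:* marked Poisson process, mean mark estimation, location-dependent mark distribution, unbiased estimation, exact minimax constant

*Classification:* 62M30, 62G05, 62C20

## 1. INTRODUCTION

The marks of a point process often follow a known parametric law whose parameters change with the location. In a forest, for example, tree heights may be modelled as uniform between a local minimum $A(x)$ and a local maximum $B(x)$. The mean mark $m=(A+B)/2$ can be predicted by averaging nearby marks, but this ignores the model. If the bounds were constant, the midrange would be far more accurate, and it would be the Uniformly Minimum Variance Unbiased (UMVU) estimator.

Mrkvička, Goreaud and Chadœuf [13] asked whether the optimality of UMVU estimators carries over to location-dependent marks. For uniform marks they found that the local midrange is not robust to the variation of the bounds. Their robust substitute had a simulated error between 0.74 and 1.07 times that of the Nadaraya–Watson estimator. Three questions remain: (i) is there a UMVU estimator in the location-dependent model, (ii) exactly when, and (iii) can a biased estimator do better?

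The closest results concern a Poisson process observed on an unknown set. Reiß and Selk [15] constructed UMVU estimators of integrals of a univariate boundary that is monotone or Hölder of order at most one, and proved rate optimality. Baldin and Reiß [1] treated the volume of a convex body, and Reiß and Wahl [16] non-linear functionals. Last and Molchanov [10] extended the unbiased construction to general hull operators. Rates for estimating the boundary itself are studied in [8, 9]. To our knowledge, these works give neither a necessary condition for a UMVU estimator to exist nor a lower bound that matches its risk in the constant.

We answer the three questions for convex constraints on the surfaces.

- **Existence.** Suppose that the admissible upper bounds are closed under minima and the lower bounds under maxima. Each mark can then be replaced by an explicit pseudo-mark with the same mean. The pseudo-marks are uncorrelated, and every linear combination of them is UMVU (Theorem 2.1). This transfers the idea of [1, 15] to two unknown bounds and an arbitrary design.
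- **Necessity.** If the admissible lower and upper bounds are separated and no weight vanishes, a UMVU estimator exists only under that closure condition (Theorem 2.2). Under a two-sided bound on second derivatives there is none once the design is dense enough.
- **Exact optimality.** For a stationary Poisson process on a torus, with Hölder bounds of order at most one or a one-sided curvature bound, averages of pseudo-marks over sufficiently large blocks attain the exact asymptotic minimax risk among all estimators (Theorem 2.3).

The last statement is the main result. The likelihood is discontinuous, so the usual efficiency bounds are not available. We show that the bound for unbiased estimators takes their place.

The proof uses two known ideas. The least favourable surfaces are identified by a convexity argument in the spirit of Groemer [7]. Barankin's bound [2] is turned into a minimax bound by drawing the parameters of many small cells at random, a device familiar from models with incidental parameters [3, 14].

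Section 2 contains the general results. Sections 3 and 4 make them explicit for Hölder and curvature constraints. Section 5 applies the method to the model of [15].

## 2. GENERAL RESULTS

### 2.1. Statistical framework

Let $X=\{x_1,\dots,x_N\}$ be the observed points. Given $X$, the marks $l_i$ are independent and uniform on $[A(x_i),B(x_i)]$. Up to Section 2.3 we condition on $X$, so nothing is assumed about its law.

Write $a=(A(x_i))_i$, $b=(B(x_i))_i$, $l=(l_i)_i$ and $m_i=(a_i+b_i)/2$. Inequalities between vectors, the minimum $\wedge$ and the maximum $\vee$ are taken coordinatewise, and $[a,b]$ denotes a box. Prior knowledge is described by two sets $\mathcal A,\mathcal B\subset\mathbb R^N$. The parameter ranges over all $(a,b)\in\mathcal A\times\mathcal B$ with $a<b$.

The target is
$$\psi=\sum_i w_i m_i ,$$
where the weights may depend on $X$. With kernel weights, an unbiased estimator of $\psi$ has exactly the bias of the Nadaraya–Watson estimator as a predictor of $m(x)$.

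An unbiased estimator with finite variance is UMVU if and only if it is uncorrelated, under every parameter, with every unbiased estimator of zero with finite variance [12, Chapter 2].

For $v\in\mathbb R^N$ put
$$b_i^-(v)=\inf\{b_i: b\in\mathcal B,\ b_j\ge v_j\text{ for }j\ne i\},\qquad a_i^+(v)=\sup\{a_i: a\in\mathcal A,\ a_j\le v_j\text{ for }j\ne i\}.$$
The other marks guarantee that the interval from $a_i^+(l)$ to $b_i^-(l)$, if non-empty, lies within the support of $l_i$. We define the *pseudo-mark*
$$Y_i=\begin{cases}\tfrac12\big(a_i^+(l)+b_i^-(l)\big)&\text{if }a_i^+(l)<l_i<b_i^-(l),\\ l_i&\text{otherwise,}\end{cases}\tag{1}$$
and write $\Delta_i=(b_i^-(l)-a_i^+(l))_+$.

### 2.2. The i.i.d. case

If $\mathcal A$ and $\mathcal B$ consist of the constant vectors, (1) keeps the smallest and the largest mark and replaces the others by the midrange. The average of the $Y_i$ is therefore the midrange. Its variance, divided by that of the sample mean, is
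$$\frac{6N}{(N+1)(N+2)}=1-\frac{E\Delta_1^3}{(b_1-a_1)^3}.$$
The right-hand side is the form that persists when the bounds vary.

### 2.3. Unbiased estimation for position-dependent marks

**Existence.**

**Theorem 2.1.** Let $\mathcal A$ and $\mathcal B$ be closed and convex with non-empty interiors. Suppose that $\mathcal A$ is closed under $\vee$ and $\mathcal B$ under $\wedge$. Then:

(i) $E(Y_i\mid l_j,\ j\ne i)=m_i$, and
$$\operatorname{var}(Y_i)=\frac{(b_i-a_i)^3-E\Delta_i^3}{12(b_i-a_i)};\tag{2}$$

(ii) for all weights, $\sum_i w_iY_i$ is the UMVU estimator of $\psi$;

(iii) the $Y_i$ are uncorrelated.

*Proof.* (i) Given the other marks, (1) replaces $l_i$ by the midpoint on a fixed subinterval of $[a_i,b_i]$ of length $\Delta_i$. This preserves the mean and lowers the variance by $\Delta_i^3/(12(b_i-a_i))$.

(ii) Fix the true parameter $(a^0,b^0)$. Since $\mathcal B$ is closed, and closed under $\wedge$, the set $\{b\in\mathcal B:b\ge l\}$ has a least element $\hat b$. Similarly, let $\hat a$ be the greatest element of $\mathcal A$ below $l$. Almost surely $l<b^0$, so some interior point $b^*$ of $\mathcal B$ satisfies $b^*>l$. Almost surely also $l_i\ne b_i^-(l)$.

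We first show that $Y_i$ is a function of $(\hat a,\hat b)$.

Suppose that $l_i<b_i^-(l)$. Every element of $\mathcal B$ that dominates the other marks then dominates $l_i$. Hence $\hat b_i=b_i^-(l)\le b_i^-(\hat b)$.

Suppose that $l_i>b_i^-(l)$. Some element of $\mathcal B$ dominates the other marks and has $i$th coordinate below $l_i$. A convex combination of it with $b^*$ is an interior point $b$ with $b\ge l$ and $b_i=l_i$. Thus $b\ge\hat b$ and $\hat b_i=l_i$. Lowering the $i$th coordinate of $b$ slightly shows that $b_i^-(\hat b)<\hat b_i$.

So $\hat b$ tells which of the two cases occurs, and the same holds for $\hat a$. The pseudo-mark is $\hat b_i$ if $l_i>b_i^-(l)$, it is $\hat a_i$ if $l_i<a_i^+(l)$, and it is $(\hat a_i+\hat b_i)/2$ otherwise.

Now let $U$ be an unbiased estimator of zero. The boxes $[a\vee a^0,\,b\wedge b^0]$, with $a\in\mathcal A$ and $b\in\mathcal B$, form a $\pi$-system containing $[a^0,b^0]$. Each of them is a null set or the support of a law in the model, so $U$ integrates to zero over it. Therefore $E(U\mid\mathcal S)=0$, where $\mathcal S$ is the $\sigma$-field they generate.

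The vectors $(1-\delta)\hat b+\delta b^*$, $0<\delta<1$, belong to $\mathcal B$ and are strictly above $l$. Hence $\hat b$ is the infimum of those elements of a countable dense subset of $\mathcal B$ that dominate $l$. It follows that $\hat b$, and likewise $\hat a$, is almost surely $\mathcal S$-measurable. Thus $E(UY_i)=0$, which proves (ii).

(iii) Take $U=Y_j-l_j$. For $j\ne i$, part (i) gives $E(Y_iY_j)=E(Y_il_j)=m_im_j$. □

Replacing marks by pseudo-marks in any linear smoother therefore leaves its bias unchanged and never increases its variance. There is no counterpart for the lognormal example of [13]. With known $\sigma^2$ and a parameter set with non-empty interior, the whole sample is a complete statistic, so $\sum_iw_il_i$ is the only unbiased estimator of $\psi$.

**Necessity.**

**Theorem 2.2.** Suppose that $\mathcal A$ is non-empty, that $a<b$ for all $(a,b)\in\mathcal A\times\mathcal B$, and that no weight is zero. Let $\mathcal B$ be closed and convex with non-empty interior. If $\psi$ has a UMVU estimator, then $\mathcal B$ is closed under $\wedge$.

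Consequently, if $\mathcal A$ is also closed and convex with non-empty interior, a UMVU estimator exists if and only if $\mathcal A$ is closed under $\vee$ and $\mathcal B$ under $\wedge$.

*Proof.* The second assertion follows from the first, its mirror image and Theorem 2.1. For the first, suppose that $T$ is UMVU and that $\mathcal B$ is not closed under $\wedge$. Put $\bar a_k=\sup_{a\in\mathcal A}a_k$. Interior points of $\mathcal B$ are strictly above $\bar a$.

*Step 1: a decreasing boundary arc.* A half-space $\{b:\nu\cdot b\ge c\}$ is closed under $\wedge$ if $\nu$ has at most one positive coordinate (compare [5]). The set $\mathcal B$ is the intersection of its supporting half-spaces at those boundary points where the normal is unique [17, Theorem 18.8]. So at one such point $b^0$ the inner normal has two positive coordinates, say $\nu_1$ and $\nu_2$. Every direction $v$ with $\nu\cdot v>0$ points from $b^0$ into the interior.

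Write vectors as $(s,t,z)$ with $z\in\mathbb R^{N-2}$, and let $\mathcal B_z$ be the planar section of $\mathcal B$ at $z$. Take
$$p=(b_1^0-\delta,\ b_2^0-\delta),\qquad q=p+(\kappa\delta,\kappa\delta),$$
where $\kappa\min(\nu_1,\nu_2)>\nu_1+\nu_2$ and $\delta$ is small. There is then an open box $V$ such that, for $z\in V$,

- $p\notin\mathcal B_z$;
- $(q_1,p_2,z)$, $(p_1,q_2,z)$ and $(q_1,q_2,z)$ are interior points of $\mathcal B$.

The left boundary $\sigma_z(t)=\min\{s:(s,t)\in\mathcal B_z\}$ is convex and continuous on $[p_2,q_2]$, with $\sigma_z(q_2)<p_1<\sigma_z(p_2)<q_1$. Hence the boundary of $\mathcal B_z$ crosses the open square with corners $p,q$ along a strictly decreasing arc $\Gamma_z$.

*Step 2: $T$ is constant below the arc.* Let $z^0\in V$, and let $r$ be a point of the open square outside $\mathcal B_{z^0}$. The section contains $(q_1,r_2)$ and $(r_1,q_2)$. So a line strictly separating it from $r$ has a normal with two positive coordinates, and no point of the section is $\le r$. By compactness there is an open box $V'$ with $z^0\in V'\subset V$ such that
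$$I=(\bar a_1,r_1)\times(p_2,r_2)\times V'$$
does not meet $\mathcal B$. Denote the sides of $I$ by $I_1,\dots,I_N$.

Let $U(l)=\prod_ku_k(l_k)$, where $u_k$ is bounded, vanishes outside $I_k$ and has integral zero. For $k\ge2$ take $u_k=\pm1$ on the two halves of $I_k$. For $a\in\mathcal A$, the integral of $U$ over $[a,b]$ vanishes unless $b\in I$. Thus $U$ is an unbiased estimator of zero.

It follows that $\int_{[a,b]}TU=0$ for all $b=(q_1,t,z)$ with $(t,z)\in I_2\times V'$, since these points belong to $\mathcal B$. Differentiating in $(t,z)$ gives
$$\int T(s,t,z)\,u_1(s)\,\mathrm ds=0\quad\text{for almost all }(t,z)\in I_2\times V'.$$
Let $u_1$ run through a countable dense family. We see that, up to a null set, $T$ does not depend on $s$ on $I$. Symmetrically, it does not depend on $t$ on $(p_1,r_1)\times(\bar a_2,r_2)\times V'$. So it equals a function $c(z)$ on the union of these two boxes.

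The boxes obtained from different $r$ overlap near the corner $p$, so $c(z)$ does not depend on $r$. A countable covering now gives the following. For almost every $z\in V$ and almost every point $(s,t)$ of $\Gamma_z$, with respect to either coordinate, $T(\cdot,\cdot,z)=c(z)$ almost everywhere on the segments $(\bar a_1,s)\times\{t\}$ and $\{s\}\times(\bar a_2,t)$.

*Step 3: contradiction with unbiasedness.* We have
$$\int_{[a,b]}T=\prod_k(b_k-a_k)\sum_kw_k\frac{a_k+b_k}2 .$$
Differentiate in $b_2,\dots,b_N$ in the interior of $\mathcal B$. With $w'=(w_3,\dots,w_N)$, this gives
$$\int_{a_1}^{b_1}T(s,t,z)\,\mathrm ds=(b_1-a_1)\Big(w_1\frac{a_1+b_1}2+w_2t+w'\cdot z\Big)$$
for almost all $(t,z)$ such that $(b_1,t,z)$ is interior. Use countably many $a$ and $b_1$, and let $a_1\to\bar a_1$ and $b_1\downarrow\sigma_z(t)$. By Step 2 and continuity of the arc, for almost every $z$ and all $(s,t)\in\Gamma_z$,
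$$c(z)-w'\cdot z=w_1\frac{\bar a_1+s}{2}+w_2t=w_1s+w_2\frac{\bar a_2+t}2 .$$
The second expression comes from exchanging the first two coordinates. So $w_1s/2+w_2t$ and $w_1s+w_2t/2$ are both constant along $\Gamma_z$. Hence $w_1s$ is constant along $\Gamma_z$, which is impossible since $w_1\ne0$. □

### 2.4. Asymptotic behaviour in the stationary Poisson case

Let $X$ be a stationary Poisson process of intensity $n$ on the unit torus of dimension $d\ge1$. We identify functions on the torus with periodic functions on $\mathbb R^d$. For a known $L>0$, let $\mathcal F$ be one of the following classes of periodic functions:

- for $0<\beta\le1$, those with $|f(x)-f(y)|\le L|x-y|^\beta$;
- for $\beta=2$, those for which $f(x)-L|x|^2$ is concave.

The class is convex, closed, and closed under minima. It is invariant under translations and under the addition of constants. When $\beta=2$, periodicity bounds each coordinate of a supergradient by $L$. So in all cases $\mathcal F$ is uniformly Hölder of order $\min(\beta,1)$.

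The class also contains every periodic function with small $C^2$ norm. Its restriction $\mathcal B$ to $X$ and the set $\mathcal A=-\mathcal B$ therefore satisfy the assumptions of Theorem 2.1. We use the corresponding pseudo-marks.

The parameter set is
$$\Theta=\{(A,B):\ -A\in\mathcal F,\ B\in\mathcal F,\ 0\le A<B\le W\}.$$
The critical horizontal and vertical scales are
$$h=\Big(\frac W{nL}\Big)^{1/(\beta+d)},\qquad\varepsilon=Lh^\beta,\qquad\text{so that}\quad nh^d\varepsilon=W.$$

Divide the torus into $J^d$ equal cubic blocks $Q$. We predict the block means $\bar m_Q=J^d\int_Qm$, with risk
$$\mathcal R(T)=J^{-d}\sum_QE(T_Q-\bar m_Q)^2 .$$
The case $J=1$ is the mean over the whole window.

To define the predictor, subdivide the blocks into cubic strata of side $1/R$, where $R$ is a multiple of $J$ and $n/R^d\sim\log^2n$. Average the $Y_i$ in each stratum, using $0$ for an empty one. Let $\hat m_Q$ be the mean of these averages over the strata of $Q$. This predictor does not use $W$.

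The constant is defined through a Poisson process $\eta$ of unit intensity on $\mathbb R^d\times(0,\infty)$. Call
$$C(y,t)=\{(x,e):0<e<t-|x-y|^\beta\}$$
a *cap* of height $t$, and put
$$t^*(y)=\min_{(x,e)\in\eta}\big(e+|x-y|^\beta\big),\qquad D(x)=\sup_y\big(t^*(y)-|x-y|^\beta\big),\qquad\gamma=\gamma_{\beta,d}=ED(0).$$
Thus $t^*(y)$ is the height of the largest empty cap centred at $y$, and $D$ is the upper boundary of the union of all empty caps. Let $D_H$ be defined in the same way with $\min(H,t^*)$ in place of $t^*$. Then $D_H\uparrow D$ as $H\to\infty$.

**Theorem 2.3.** Fix $d\ge1$, $\beta\in(0,1]\cup\{2\}$ and $L,W>0$. Let $J=J_n$ satisfy $Jh\to0$. Then $0<\gamma<\infty$ and, as $n\to\infty$,
$$\inf_T\sup_\Theta\mathcal R(T)\ \sim\ \sup_\Theta\mathcal R(\hat m)\ \sim\ \frac\gamma2\,J^d\,L^{d/(\beta+d)}\Big(\frac Wn\Big)^{(2\beta+d)/(\beta+d)},$$
where the infimum is over all estimators.

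The right-hand side equals $\gamma J^dW\varepsilon/(2n)$. Positivity of $\gamma$ is clear from $D(0)\ge t^*(0)$. We prove the two bounds in turn.

**Upper bound.** The main point is that constant surfaces are asymptotically the hardest ones, although the class contains surfaces that oscillate at the scale $h$.

**Lemma 2.4.** We have $\gamma<\infty$ and
$$\sup_\Theta E\sum_i\operatorname{var}(Y_i\mid X)\le(1+o(1))\,\frac{n\gamma W\varepsilon}{2}.$$

*Proof.* By (2),
$$\operatorname{var}(Y_i\mid X)\le\frac W4\,E(b_i-a_i-\Delta_i\mid X).$$
Moreover, $b_i-a_i-\Delta_i$ is at most $\min(W,b_i-b_i^-(l))+\min(W,a_i^+(l)-a_i)$. Put $\hat B=\inf\{f\in\mathcal F:f(x_j)\ge l_j\text{ for all }j\}$. By the Mecke formula [11, Theorem 4.1] and the symmetry between the two bounds, it suffices to prove
$$E\int\min(W,B-\hat B)\le(\gamma+o(1))\,\varepsilon\tag{3}$$
uniformly over $\Theta$. The event $X=\emptyset$ contributes at most $We^{-n}$.

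*Reduction to a constant surface.* Write $l_j=B(x_j)-(B-A)(x_j)U_j$, with the $U_j$ independent and uniform on $[0,1]$. Then $\hat B\ge\Phi(B)$, where
$$\Phi(B)=\inf\{f\in\mathcal F:\ f(x_j)\ge B(x_j)-WU_j\text{ for all }j\}.$$
Because $\mathcal F$ is convex, $\Phi(B)(x)$ is convex in $B$. It is also 1-Lipschitz for the supremum norm. Hence
$$g(B)=E\Big(\int(B-\Phi(B));\ X\ne\emptyset\Big)$$
is a finite, continuous and concave functional on $\mathcal F$. It is invariant under translations and under the addition of constants. The average of all translates of $B$ is constant, so Jensen's inequality gives $g(B)\le g(0)$.

*The constant surface.* Rescale positions by $h$ and the depths $WU_j$ by $\varepsilon$. We obtain a unit Poisson process on a torus of side $\Lambda=1/h$, with depths up to $(W/L)\Lambda^\beta$. Extend it periodically, and define $t^*$, $D$ and $D_H$ from this process.

At each point, every $f\in\mathcal F$ is touched from above by a function of the form $c+L|\cdot-y|^\beta$. Therefore $g(0)\le\varepsilon E(D(0);X\ne\emptyset)$.

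Let $\tau=\sup\{t^*(y):|y|^\beta\le t^*(y)\}$. Then $D(0)\le\tau$, and $D(0)=D_H(0)$ when $\tau\le H$. If $X\ne\emptyset$, then $t^*\le c_0\Lambda^\beta$ everywhere, for a constant $c_0$.

Take $1\le t\le c_0\Lambda^\beta$, and suppose that $|y|^\beta\le t^*(y)\in[t,2t)$ for some $y$. The cylinder of radius $(t/2)^{1/\beta}$ and height $t/2$ centred at $y$ is then empty. It contains one of a bounded number of fixed boxes with base of side $ct^{1/\beta}$ and height $ct$. For a small constant $c$, each such box fits within one period and within the range of depths. The probability of this event is therefore $O(\exp(-c't^{1+d/\beta}))$.

Summing over dyadic $t$ shows that $E(\tau;\tau>H,X\ne\emptyset)\to0$ as $H\to\infty$, uniformly in $n$. The same argument in the half-space gives $\gamma<\infty$. For fixed $H$ and large $n$, the variable $D_H(0)$ has the same law as in the half-space, so its mean is at most $\gamma$. This proves (3). □

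*Proof of the upper bound in Theorem 2.3.* Fix $\delta\in(0,1)$. Except with probability smaller than any power of $1/n$, every stratum contains at least $(1-\delta)n/R^d$ points. The error is always bounded by $W$, so the exceptional event is negligible.

Outside that event, $\hat m_Q=J^d\sum_{x_i\in Q}v_iY_i$ with $v_i\le1/((1-\delta)n)$. By Theorem 2.1(iii) and Lemma 2.4, the conditional variances contribute to the risk at most
$$\frac{J^d}{(1-\delta)^2n^2}\,E\sum_i\operatorname{var}(Y_i\mid X)\le\frac{1+o(1)}{(1-\delta)^2}\cdot\frac{\gamma J^dW\varepsilon}{2n}.$$

The conditional bias is the error of the stratified quadrature $J^d\sum_{x_i\in Q}v_im(x_i)$. Given the counts, the strata contribute independent centred errors. The oscillation of $m$ on a stratum is $O(R^{-\min(\beta,1)})$. So this part of the risk is $O(J^dR^{-2\min(\beta,1)}/n)$. It is negligible because $2\min(\beta,1)/d>\beta/(\beta+d)$. Let $\delta\to0$. □

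**Lower bound.** We first show that finitely many local perturbations nearly realize the variance of the unbiased estimator.

**Lemma 2.5.** For every $\delta>0$ there are $M>0$, functions $u_1,\dots,u_k$ and real numbers $\alpha_1,\dots,\alpha_k$ with the following properties. Each $u_j$ is the maximum of finitely many functions $(t-|x-y|^\beta)_+$ and vanishes outside $[0,M]^d$. Moreover,
$$V:=\sum_j\alpha_j\int u_j=\sum_{j,j'}\alpha_j\alpha_{j'}\Big(e^{\int\min(u_j,u_{j'})}-1\Big)\ \ge\ (\gamma-\delta)M^d .$$

*Proof.* Restrict $\eta$ to $S=[0,M]^d\times(0,H)$. Consider only caps of height at most $H$ with centre in $Q'=(H^{1/\beta},M-H^{1/\beta})^d$. They are contained in $S$. Let $G(\eta)$ be the union of the empty ones. For $H$ large and then $M$ large,
$$E|G|\ge(M-4H^{1/\beta})^d\,ED_H(0)>(\gamma-\delta)M^d.$$

Let $N_e$ be the number of points $z\in\eta$ with $z\in G(\eta-\delta_z)$, and put $Z=|G|-N_e$. This is the statistic underlying [1, 10, 15]. For a functional $F$ of at most polynomial growth in $\eta(S)$, the Mecke formula gives
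$$E(ZF)=\int_SE\Big(\mathbf 1\{z\in G(\eta)\}\big(F(\eta)-F(\eta+\delta_z)\big)\Big)\,\mathrm dz.\tag{4}$$

Put $F_0=|S|-\eta(S)$. For a finite union $C$ of caps, possibly empty, put $L_C=e^{|C|}\mathbf 1\{\eta(C)=0\}$. If $\eta(C)=0$, then $C\subset G$. So (4) and a direct calculation give
$$E(ZF_0)=E|G|,\qquad E(ZL_C)=|C|=E(F_0L_C).\tag{5}$$

Let $\mathcal G$ be generated by the events $\{\eta(C)=0\}$, for caps with rational centre and height. These events determine the continuous function $\min(H,t^*)$ on $Q'$, and hence $G$.

They also determine $N_e$. Indeed, $\min(H,t^*)$ is the lower envelope of the constant $H$ and of the functions $y\mapsto e+|x-y|^\beta$, $(x,e)\in\eta$. A point is counted in $N_e$ exactly when its function is the strict minimum somewhere in $Q'$. Unless $d=\beta=1$, two different functions of this form cannot agree on an open set, so $N_e$ is the number of non-constant pieces of the envelope. If $d=\beta=1$, it is almost surely the number of local minima below $H$ on the closure of $Q'$.

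A Borel function on a standard Borel space that is constant on the atoms of a countably generated sub-$\sigma$-field is measurable for that $\sigma$-field [4]. Thus $Z$ is almost surely $\mathcal G$-measurable. The events $\{\eta(C)=0\}$, with $C$ a finite union of rational caps, form a $\pi$-system generating $\mathcal G$. By (5),
$$Z=E(F_0\mid\mathcal G),\qquad EZ^2=E(ZF_0)=E|G|.$$

Let $Z'$ be the conditional expectation of $F_0$ given the emptiness indicators of finitely many rational caps. By martingale convergence these caps can be chosen so that $EZ'^2\ge(\gamma-\delta)M^d$. Products of emptiness indicators are emptiness indicators of unions, and $EZ'=0$. Hence
$$Z'=\sum_j\alpha_j(L_{C_j}-1)$$
for some finite unions $C_j$. Let $u_j$ be the upper boundary of $C_j$. The two expressions for $V$ are $E(F_0Z')$ and $EZ'^2$, by (5) and the identity $E(L_CL_{C'})=e^{|C\cap C'|}$. They are equal because $Z'$ is a conditional expectation of $F_0$. □

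*Proof of the lower bound in Theorem 2.3.* Fix $\delta\in(0,\gamma)$ and apply Lemma 2.5. Place in each block $K\sim(JMh)^{-d}$ disjoint cubic cells of side $Mh$. By assumption, $K\to\infty$.

A cell with corner $x_0$ is given one of $2k+1$ types:

- type $0$: $A=0$ and $B=W$;
- type $+j$: $A=\varepsilon u_j((x-x_0)/h)$ and $B=W$;
- type $-j$: $A=0$ and $B=W-\varepsilon u_j((x-x_0)/h)$.

Outside the cells put $A=0$ and $B=W$. Both $B$ and $-A$ are minima of a constant and of periodically repeated functions $c+L|\cdot-y|^\beta$. So, for large $n$, every assignment of types belongs to $\Theta$.

Let $f_j(\cdot\mid x)$ be the mark density under type $j$. Let $\Lambda_j$ be the likelihood ratio of the data in a cell with respect to type $0$. Then
$$E_0(\Lambda_j\Lambda_{j'})=\exp\Big\{n\int_{\rm cell}\Big(\int\frac{f_jf_{j'}}{f_0}\,\mathrm dl-1\Big)\mathrm dx\Big\}.$$
For types of equal sign the inner bracket is $\varepsilon\min(u_{|j|},u_{|j'|})/W+O(\varepsilon^2)$. For types of opposite sign it is $O(\varepsilon^2)$. Since $nh^d\varepsilon=W$, Lemma 2.5 yields
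$$E_0\Big(\sum_{j=1}^k\alpha_j(\Lambda_j-\Lambda_{-j})\Big)^2\longrightarrow2V.\tag{6}$$

Fix $0<\rho<1/(2k)$. Independently for each block, draw a real number $s$ from a fixed smooth density with finite Fisher information $I_0$, supported where $|s|\max_j|\alpha_j|\le\rho$. Given $s$, draw the types of the cells independently, giving type $\pm j$ probability $\rho\pm s\alpha_j$.

Type $0$ has probability $1-2k\rho$. The density of the data in a cell, relative to type $0$, is therefore at least $1-2k\rho$. By (6), the Fisher information about $s$ is at most
$$I_n=\frac{K(2V+o(1))}{1-2k\rho}.$$
Data from other blocks are independent of everything in this block.

The function $\mu(s)=E(\int_Qm\mid s)$ is affine with slope $K\varepsilon h^dV$. The van Trees inequality [6] states that the Bayes risk for such a target is at least its squared slope divided by $I_n+I_0$. Hence every estimator $T$ satisfies
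$$E(T-\mu(s))^2\ge\frac{(K\varepsilon h^dV)^2}{I_n+I_0}=(1-2k\rho+o(1))\,\frac{K\varepsilon^2h^{2d}V}2 .$$
On the other hand,
$$E\Big(\int_Qm-\mu(s)\Big)^2=O(\rho K\varepsilon^2h^{2d}),$$
with a constant independent of $\rho$.

Apply the triangle inequality in $L^2$, and let $n\to\infty$ and then $\rho\to0$. The Bayes risk for each $\bar m_Q=J^d\int_Qm$ is asymptotically at least
$$J^{2d}\,\frac{K\varepsilon^2h^{2d}V}2\ \ge\ (\gamma-\delta+o(1))\,\frac{J^d\varepsilon^2h^d}2=(\gamma-\delta+o(1))\,\frac{J^dW\varepsilon}{2n}.$$
Average over the blocks and let $\delta\to0$. □

## 3. EXAMPLE WHEN THE BOUNDS ARE HÖLDER CONTINUOUS

Let $0<\beta\le1$. With distances measured on the torus,
$$b_i^-(l)=\max_{j\ne i}\big(l_j-L|x_i-x_j|^\beta\big),\qquad a_i^+(l)=\min_{j\ne i}\big(l_j+L|x_i-x_j|^\beta\big).$$
A mark strictly between these two numbers is replaced by their midpoint. Every other mark is kept.

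The triangle inequality gives $D(0)=t^*(0)$. If $\kappa_d$ is the volume of the unit ball, then
$$P(D(0)>t)=\exp\Big(-\frac{\beta\kappa_d}{\beta+d}\,t^{1+d/\beta}\Big),$$
and hence
$$\gamma_{\beta,d}=\Gamma\Big(1+\frac\beta{\beta+d}\Big)\Big(\frac{\beta+d}{\beta\kappa_d}\Big)^{\beta/(\beta+d)}.\tag{7}$$
For Lipschitz bounds in the plane, the minimax risk is therefore asymptotic to
$$\tfrac12\,\Gamma(4/3)\,(3/\pi)^{1/3}\,J^2L^{2/3}(W/n)^{4/3}.$$

## 4. EXAMPLE WHEN THE BOUNDS HAVE BOUNDED CURVATURE

Let $\beta=d=2$, which corresponds to the twice differentiable planar fields of [13]. Here $b_i^-(l)-L|x_i|^2$ is the value at $x_i$ of the concave envelope of the points $(x_j,\,l_j-L|x_j|^2)$, where the data with $j\ne i$ are repeated periodically. So the pseudo-marks can be computed from convex hulls.

**The constant.** By the Mecke formula, $\gamma$ is the intensity of the points of $\eta$ that lie in a cap containing no other point. These points give the vertices of the lower convex hull of $\{(x,e+|x|^2):(x,e)\in\eta\}$. That hull projects onto a stationary triangulation of the plane, whose triangle intensity is twice its vertex intensity.

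A triangle corresponds to three points on the boundary of an empty cap $C(y,t)$, which has volume $\pi t^2/2$. Passing from their three depths to $(y,t)$ has Jacobian eight times the area of the triangle. The mean area of a triangle with uniform vertices in a disc of radius $\sqrt t$ is $35t/(48\pi)$ [18, Chapter 8]. Thus
$$2\gamma_{2,2}=\frac1{3!}\int_0^\infty e^{-\pi t^2/2}\cdot8\,(\pi t)^3\,\frac{35\,t}{48\pi}\,\mathrm dt=\frac{35\sqrt2}{24}.$$
Theorem 2.3 becomes
$$\inf_T\sup_\Theta\mathcal R(T)\sim\frac{35\sqrt2}{96}\,J^2\sqrt L\,\Big(\frac Wn\Big)^{3/2},\qquad J=o(n^{1/4}).$$
For comparison, block averages of the original marks have risk asymptotic to $J^2W^2/(12n)$ at $A=0$, $B=W$.

**Prediction at a point.** Let $(A,B)\in\Theta$ be twice continuously differentiable. Predict $m(x)$ by the average of the $Y_i$ in the square of side $r=n^{-1/4}$ centred at $x$, using $0$ if it is empty.

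Except with exponentially small probability, the square contains at least $nr^2/2$ points. By Lemma 2.4, the integrated conditional variance is $O(\varepsilon/(nr^2))=O(1/n)$. The conditional mean has bias $O(r^2)$ and variance $O(1/n)$. The integrated mean squared error is therefore $O(1/n)$, against the order $n^{-2/3}$ obtained in [13] for the original marks. This is the usual order in boundary regression [8, 9]. Here it is reached without changing the conditional bias of the kernel estimator.

**Two-sided bounds.**

**Corollary 4.1.** Let $B$ range over the periodic functions on $\mathbb R^d$ with $0<b_0\le B\le b_1$ and $|\nabla B(x)-\nabla B(y)|\le L|x-y|^\alpha$, where $b_0<b_1$ and $0<\alpha\le1$. Let $A$ range over any non-empty set of functions strictly below $b_0$. There is $r_0>0$ with the following property. If some point of $X$ is a convex combination of other points of $X$ within distance $r_0$ of it, and no weight is zero, then $\psi$ has no UMVU estimator.

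*Proof.* The set $\mathcal B$ is closed and convex with non-empty interior. Let $x_1=\sum_{j\ge2}\lambda_jx_j$ be the convex combination. By Taylor's formula, every $b\in\mathcal B$ satisfies
$$b_1-\sum_j\lambda_jb_j\le L\sum_j\lambda_j|x_j-x_1|^{1+\alpha},\tag{8}$$
where $b_j=B(x_j)$.

Let $\phi_k(x)=\kappa\sin(2\pi(x-x_1)_k)$, and let $c$ be the midpoint of the admissible range of $B$. For a small fixed $\kappa>0$, both $c+\phi_k$ and $c-\phi_k$ are admissible. For their minimum, the left-hand side of (8) is $\sum_j\lambda_j|\phi_k(x_j)|$. If $r_0\le1/4$, this is at least $(4\kappa/d)\sum_j\lambda_j|x_j-x_1|$ for some coordinate $k$. This contradicts (8) when $Lr_0^\alpha<4\kappa/d$. So $\mathcal B$ is not closed under $\wedge$, and Theorem 2.2 applies. □

In this setting, a bound on the upward curvature of $B$ and the downward curvature of $A$ allows a best unbiased estimator. Adding the opposite bounds destroys its existence.

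## 5. EXAMPLE: THE POISSON BOUNDARY MODEL

Reiß and Selk [15] observe a Poisson process $\{(x_j,y_j)\}$ of intensity $n$ on $\{(x,y):0\le x\le1,\ y\ge g(x)\}$. The function $g$ satisfies $|g(x)-g(x')|\le L|x-x'|^\beta$ with $0<\beta\le1$. By [15, Theorem 3.2], the UMVU estimator of $\int_0^1g$ has variance
$$\frac1n\,E\int_0^1(\hat g-g),\qquad\hat g(x)=\min_j\big(y_j+L|x-x_j|^\beta\big).$$

**Corollary 5.1.** Over this class, the minimax quadratic risk for $\int_0^1g$ is asymptotic to
$$\gamma_{\beta,1}\,L^{1/(\beta+1)}\,n^{-(2\beta+1)/(\beta+1)},$$
with $\gamma_{\beta,1}$ given by (7). The UMVU estimator attains it.

*Proof.* Define $h$ and $\varepsilon$ with $W=d=1$. The claimed risk is $\gamma\varepsilon/n$.

For the upper bound, restrict the minimum in $\hat g(x)$ to $|x_j-x|\le Mh$, which can only increase it. With $e_j=y_j-g(x_j)$, the gap becomes
$$\min_{|x_j-x|\le Mh}\big(e_j+g(x_j)-g(x)+L|x-x_j|^\beta\big).$$
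It is non-negative and concave in $g$. For fixed $M$ its mean is $O(\varepsilon)$, uniformly in $x$ and $g$. So the points within $Mh$ of an endpoint contribute $o(\varepsilon)$.

At the other points, the gap has the same law as in the model on the line with the even 2-periodic extension of $g$. Averaging over translates, as in Lemma 2.4, bounds its mean integral by that of a constant boundary. This bound is $\varepsilon\,E\min(e+|x|^\beta)$, where the minimum is over the points $(x,e)\in\eta$ with $|x|\le M$. The expectation decreases to $\gamma$ as $M\to\infty$.

For the lower bound, use $K\sim(Mh)^{-1}$ cells. Give a cell type $j$, meaning $g=\varepsilon u_j((x-x_0)/h)$, with probability $\rho+s\alpha_j$. Otherwise put $g=0$ on it. The likelihood ratios are exactly the $L_{C_j}$ of Lemma 2.5. The Fisher information is at most $KV/(1-2k\rho)$, and the slope of the target is $K\varepsilon hV$. The argument for Theorem 2.3 gives the asymptotic lower bound $K\varepsilon^2h^2V\ge(\gamma-\delta+o(1))\varepsilon/n$. □

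## 6. CONCLUSIONS

For uniform marks, the optimality of the midrange does carry over to location-dependent bounds. The midrange has to be taken between the limits that the other marks guarantee, rather than over a window in which the bounds are treated as constant. For separated convex constraints with non-empty interior, a best unbiased estimator exists exactly when the admissible supports are closed under intersection.

In the Hölder and one-sided curvature classes of Section 2.4, unbiasedness costs nothing asymptotically. A block contains many cells of the critical size, and small changes in the frequencies of local shapes of the bounds make every estimator pay the variance of the unbiased one.

The results assume that $L$ is known and that the marks are exactly uniform. The exact constant was obtained only for blocks much larger than $h$, so it is not determined for prediction at a point. For a two-sided curvature bound, Theorem 2.3 gives only an upper bound, and the exact constant remains open.
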